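# WHAT RESPONSE DISSIMILARITY BUYS: BEST-LLM SELECTION WITHIN THE OPTIMAL FACTOR FROM LINEARLY MANY PREFERENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pairwise preference reveals which of two responses is better, but not by how much. A recent method for best-LLM identification samples prompts in proportion to the dissimilarity of the two responses, and its analysis treats this choice only as a cost. We ask what the dissimilarities provably buy. Suppose the annotator favors responses close to a hidden reference answer, and a model's loss is its average distance to the references. Without dissimilarities, even the complete preference tensor gives no bounded approximation to the smallest loss. With them, $O(K/\varepsilon^2)$ labels suffice to select one of $K$ models with expected loss at most $3+\varepsilon$ times the smallest. The bound does not depend on the pool size, the gaps between models, or prompt heterogeneity. It holds even if the annotator flips a coin whenever two losses are within a factor of 3. For a noiseless annotator, a second algorithm attains the same factor with probability $1-\delta$ from $O(K\varepsilon^{-2}\log(K/\delta))$ expected labels. The constant 3 and the linear dependence on $K$ cannot be improved.

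## 1 INTRODUCTION

A practitioner choosing among $K$ LLMs can cache their responses on $N$ prompts and ask an annotator to compare pairs of them. Anonymous (2027) formalize this problem and propose TOPS, which uses two tensors. The preference tensor $J$ is expensive to observe. The dissimilarity tensor $D$, which records how far apart two responses are, needs no labels. Once TOPS has chosen two models, it draws a prompt with probability proportional to $D$.

That work presents this weighting as a heuristic. In its guarantees, $D$ enters only through a bias term and a coverage penalty, so a constant tensor gives the best bound. This raises the question: *Is there a guarantee that is possible with the dissimilarity tensor and impossible without it?*

We show that there is. Preferences alone cannot distinguish a narrow loss from a disastrous one. The dissimilarity limits how much is at stake in a comparison, and sampling in proportion to it turns ordinal labels into a guarantee on average loss. We consider annotators who have a reference answer in mind and favor responses near it. The GSM8K and MMLU-Pro annotators of Anonymous (2027) have this form. The target remains relative to the annotator, but it differs from the pooled Bradley-Terry (BT) winner, whose loss can be $K-2$ times the smallest (Appendix B).

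Our contributions are the following:

- We give an algorithm whose expected loss after $T$ noisy labels is within a factor $3+O(\sqrt{K/T})$ of the best. There is no additive error, and the scale of the best loss need not be known.
- For noiseless annotators, we obtain the factor $3+\varepsilon$ with probability $1-\delta$ from $O(K\varepsilon^{-2}\log(K/\delta))$ expected labels. The earlier factor-3 rule that applies to this setting uses $(K-1)N$ labels.
- We prove that $D$ is necessary, that no algorithm beats the factor $3-2/K$, and that linearly many labels are required.

## 2 RELATED WORK

**Active Selection of LLMs** Recent methods choose which prompts to annotate (Durmazkeser et al., 2026) or search for a Condorcet winner (Gharat et al., 2026). Feng et al. (2025) select the prompts on which responses differ most. Gölz et al. (2025) and Aiyer & Shao (2026) study average utility under heterogeneous preferences, where a BT link carries the information about preference strength. We assume no link function and obtain this information from $D$.

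**Metric Distortion** If prompts are viewed as voters, our approximation factor is a metric distortion. In the standard model each candidate has one position, shared by all voters. There, random dictatorship and maximal lotteries have distortion 3, and other randomized rules do better (Anshelevich & Postl, 2017; Charikar et al., 2024). Here a model has a different position on every prompt, and all these rules have unbounded distortion by Theorem 5.3(i).

The closest result is due to Anshelevich & Zhu (2018), who obtain the factor 3 from known candidate positions and every voter's top choice. Their proof carries over to our setting, so the factor 3 under complete, noiseless information is theirs. We remove the dependence on $N$ and allow noise. Noise is a real obstacle even in the standard model: under BT-type noise, the distortions of random dictatorship and plurality veto grow polynomially in $K$ (Goyal & Sarmasarkar, 2024).

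**Hypothesis Selection** The factors 3 and $3-2/K$ also arise when selecting a density (Mahalanabis & Štefankovič, 2008; Aamand et al., 2026), and our hard instance has a block structure like that of Aamand et al. Kale et al. (2026) discuss recent near-linear-time algorithms, including a factor-3 algorithm of Zou. In that problem one sample serves every pairwise test, and an additive error is allowed. Here a label concerns one pair, and the error is purely multiplicative.

**Borrowed Tools** Testing the farthest remaining pair is an idea of Mahalanabis & Štefankovič (2008), and budget-based elimination appears in Assadi & Wang (2020). Dudík et al. (2015) compute maximal lotteries by bandit self-play. We also use nested nets (Krauthgamer & Lee, 2004) and the sampling of one term of a telescoping sum (Rhee & Glynn, 2015).

## 3 PROBLEM SETUP

**Setup** There are $K\ge2$ models and $N$ prompts, with cached responses $y_{i,n}$. The learner knows $D_{ijn}=d(y_{i,n},y_{j,n})$. Unless stated otherwise, $d$ is a pseudometric. Examples are the angular distance between embeddings and the 0–1 distance between final answers. Corollary 5.5 treats the cosine distance.

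**Preference Oracle** A query $(i,j,n)$ costs one label. It returns $+1$ if $i$ wins, $-1$ if $j$ wins, and $0$ for a tie. Given the past, the outcome has mean $J_{ijn}=-J_{jin}$. This covers both a fixed tensor of verdicts and fresh random judgments.

**Loss** Each prompt has a reference $z_n$, which the learner never sees and which need not equal any response. Define
$$\ell_{i,n}=d(y_{i,n},z_n),\qquad c_i=\frac1N\sum_n\ell_{i,n},\qquad \mathrm{OPT}=\min_ic_i .$$
The learner queries adaptively and recommends a model $\hat\imath$. Its goal is to keep $c_{\hat\imath}$ within a small factor of $\mathrm{OPT}$.

## 4 METHODS

Our two algorithms, LOTTERY and RACE, rest on three observations.

1. The losses of two responses differ by at most their dissimilarity.
2. A response that loses to a distant response cannot be close to the reference, unless the annotator erred.
3. Dissimilarities can exceed $\mathrm{OPT}$ by any factor. Estimation error must therefore be controlled at the unknown scale of the best model.

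**Duels** Define
$$D_{ij}=\frac1N\sum_nD_{ijn},\qquad G_{ij}=\frac1N\sum_nD_{ijn}J_{ijn},\qquad M_{ij}=\frac{D_{ij}+G_{ij}}2 .$$
A *duel* between $i$ and $j$ draws $n$ with probability proportional to $D_{ijn}$, queries $(i,j,n)$, and breaks a tie with a fair coin. Model $i$ wins with probability $M_{ij}/D_{ij}$. If $D_{ij}=0$, the duel is a fair coin and costs nothing. We call $G_{ij}$ the *margin* of $i$ over $j$.

LOTTERY has three stages. Given a budget $T\ge6K$, it sets $\eta=\sqrt{110K/T}$.

**Stage 1: Knockout** The procedure KNOCKOUT$(L,h)$, with $0<h<1$, gives each model a balance of $L$. A model is active while its balance is positive. The two active models with the largest $D_{ij}$ duel. The loser's balance falls by 1 and the winner's rises by $h$. This repeats until one active model $s$ remains.

LOTTERY runs KNOCKOUT$(2,1/2)$. If $\eta>1/32$, it returns $s$.

**Stage 2: Finding the Scale** Give every model other than $s$ a new balance $L'=\lceil7\ln(1/\eta)\rceil$. For $4KL'$ rounds, $s$ duels the farthest model with a positive balance, stopping early if there is none. That model gains 5 if it wins and loses 1 otherwise.

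Let $R$ be the largest $D_{sj}$ among models whose balance is still positive, or $0$ if there are none. If $R=0$, return $s$.

**Stage 3: Rescaled Self-Play** Put $\rho_j=\max\{R,D_{sj}\}$ and $\theta_j=R/\rho_j$. An *attempt* of length $m$ runs a $K$-armed adversarial bandit algorithm (Appendix A.1) for $m$ rounds. In round $t$, draw $I_t$ and $j_t$ independently from the algorithm's current distribution and let them duel. The algorithm plays arm $I_t$ and receives the reward
$$\pm\,\frac{\theta_{I_t}\theta_{j_t}D_{I_tj_t}}{4R},\tag{1}$$
with the positive sign if $I_t$ wins. The attempt then proposes $j=j_\tau$ for a uniformly random round $\tau$ and accepts it with probability $\theta_j$. The rescaling keeps the rewards bounded, and the acceptance step undoes its effect on the equilibrium.

Let $\eta_k=(6/5)^k\eta$. For $k=0,1,\dots$, as long as $\eta_k\le1/32$, run a fresh attempt of length $\lceil32K/\eta_k^2\rceil$. Return the first accepted model, or $s$ if none is accepted.

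**The RACE Algorithm** To reach high confidence, RACE asks several questions about the same prompt. It keeps an active set, initially all models, and penalties $S_i$, initially zero.

For the current active set and each prompt $n$, it builds nested nets at the scales $u_k=2^{-k}$, $k\in\mathbb Z$. This uses no labels. Fix an active model $a$, and skip the prompt if all active responses are at distance zero from $y_{a,n}$. Otherwise, let $k_0(n)$ be the first level at which some active response is more than $u_k$ from $y_{a,n}$. For $k<k_0$, put $P_k=\{a\}$. For $k\ge k_0$, extend $P_{k-1}$ to a maximal set $P_k$ of active models whose responses are pairwise more than $u_k$ apart.

Scan $P_k$ in order of insertion, replacing the current champion whenever a newcomer beats it on prompt $n$. Let $b_k$ be the final champion. These $|P_k|-1$ labels also reveal the champions of all earlier levels. For each active $i$, set $\psi_{i,k}=0$ for $k<k_0$, and
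$$\psi_{i,k}=\psi_{i,k-1}+\operatorname{clip}_{[0,2u_k]}\big(D_{ib_kn}-u_k-\psi_{i,k-1}\big)\qquad(k\ge k_0).\tag{2}$$

Each round draws one pair $(n,k)$ with $k\ge k_0(n)$, with probability proportional to $u_k$. It scans that net and adds
$$X_i=\frac{\psi_{i,k}-\psi_{i,k-1}}{2u_k}\in[0,1]$$
to the penalty of every active model. Models with $S_i\ge\Lambda:=64\varepsilon^{-2}\ln(K/\delta)$ are then removed. If this would remove every active model, RACE returns the one with the smallest penalty. If all remaining models have $D_{ij}=0$, in particular if only one remains, it returns any of them.

## 5 THEORY

Throughout, $\varepsilon\in(0,1]$, $\delta\in(0,1/4)$, and $C$ denotes a universal constant.

**Assumption 5.1** (Reference-Based Annotator)**.** Whenever $\ell_{i,n}<\ell_{j,n}$,
$$J_{ijn}\ \ge\ \max\Big\{0,\ 1-\frac{2\ell_{i,n}}{\ell_{j,n}-\ell_{i,n}}\Big\}.$$

We call the annotator *noiseless* if its verdicts are fixed and the response with strictly smaller loss always wins. The assumption is much weaker than this, since it permits a fair coin whenever $\ell_{j,n}\le3\ell_{i,n}$. It also includes heterogeneous BT annotators with scores $-\beta_n\log\ell_{i,n}$ for unknown $\beta_n\ge1$, because these have $J_{ijn}\ge1-2\ell_{i,n}/(\ell_{j,n}+\ell_{i,n})$.

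**Theorem 5.1** (Expected Loss)**.** Under Assumption 5.1, for every $T\ge6K$, LOTTERY uses at most $T$ labels and satisfies
$$\mathbb E\,c_{\hat\imath}\le\Big(3+C\sqrt{K/T}\Big)\mathrm{OPT}.$$
Its first stage alone uses at most $6K$ labels and satisfies $\mathbb E\,c_s\le18\,\mathrm{OPT}$.

**Theorem 5.2** (High-Probability Selection)**.**

(i) For a noiseless annotator, RACE returns a model with $c_{\hat\imath}\le(3+\varepsilon)\mathrm{OPT}$ with probability at least $1-\delta$. It uses at most $16K(\Lambda+1)=O(K\varepsilon^{-2}\log(K/\delta))$ labels in expectation.

(ii) Under Assumption 5.1, KNOCKOUT$(12\varepsilon^{-1}\ln(1/\delta),\,1-\varepsilon/6)$ returns a model with $c_s\le(5+\varepsilon)\mathrm{OPT}$ with probability at least $1-\delta$. It uses $O(K\varepsilon^{-2}\log(1/\delta))$ labels.

Neither theorem needs a unique winner, a minimum gap, or a bound on heterogeneity. The next result shows which parts cannot be improved.

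**Theorem 5.3** (Lower Bounds)**.** The following hold even for noiseless annotators and responses on the real line.

(i) An algorithm that sees all of $J$ but not $D$ has no finite approximation factor, already for $K=2$.

(ii) An algorithm that sees all of $J$ and $D$ has worst-case expected factor at least $3-2/K$.

(iii) An algorithm with budget at most $K-2$ has no finite expected factor.

(iv) An algorithm that attains the factor $3+\varepsilon$ with probability $1-\delta$ on all instances needs at least $\frac K{4\varepsilon}\ln\frac1{4\delta}$ expected labels in the worst case.

Thus, as $K$ grows, $O(K)$ noisy labels come arbitrarily close to the best factor obtainable from the entire noiseless tensor. For fixed $\varepsilon$ and $\delta\le1/(4K)$, the label complexity of high-probability selection from a noiseless annotator is $\Theta(K\log(1/\delta))$.

Theorem 5.1 follows from a statement that involves no references. Define
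$$\mu_i=\max_jM_{ji},\qquad \kappa_i=\max_j\,(\mu_j-8D_{ij})\ \ge\ \mu_i .$$
Here $\mu_i$ is the largest dissimilarity mass that $i$ concedes to one opponent. The quantity $\kappa_i$ also accounts for the models near $i$.

**Theorem 5.4** (Arbitrary Annotators)**.** Let $D$ be nonnegative and symmetric with zero diagonal, and suppose $D_{ij}\le2(D_{ik}+D_{kj})$ for all $i,j,k$. For every oracle and every $T\ge6K$, LOTTERY uses at most $T$ labels and satisfies
$$\mathbb E\,G_{i\hat\imath}\le C\sqrt{K/T}\,\kappa_i\qquad\text{for every model } i.$$
No algorithm can guarantee this with a constant smaller than $1/8$.

In words, the law of $\hat\imath$ is an approximate maximal lottery for the dissimilarity-weighted margins, with the error against each challenger measured on that challenger's own scale. The relaxed triangle inequality admits the distance used by TOPS.

**Corollary 5.5** (Cosine Distance)**.** If $d$ is the cosine distance between embeddings and the annotator is noiseless, then LOTTERY satisfies $\mathbb E\,c_{\hat\imath}\le(3+2\sqrt2+C\sqrt{K/T})\,\mathrm{OPT}$.

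Appendix A contains the proofs.

## 6 CONCLUSION

Sampling prompts in proportion to response dissimilarity makes it possible to control average loss from ordinal labels. Combined with a suitable selection rule, it approaches the optimal factor 3 with a number of labels linear in the number of models.

**Limitations** Our guarantees concern new algorithms and do not apply to TOPS itself. We report no experiments, and the constants are large except in the knockout bound. The optimal dependence on $\varepsilon$ for the loss remains open in both Theorem 5.1 and Theorem 5.2. We also do not determine the best high-probability factor under noise, or the best factor for the cosine distance. Finally, the loss guarantees require $d$ to reflect what the annotator cares about.

## A PROOF OF THEOREMS

### A.1 ANALYSIS SETUP

Let $o$ be a model with $c_o=\mathrm{OPT}$. When the prompt is fixed, we write $\ell_i$ for $\ell_{i,n}$. We use two standard results.

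*Ville's inequality.* A nonnegative supermartingale started at $x$ ever reaches $y>0$ with probability at most $x/y$.

*Minimax bandit regret* (Audibert & Bubeck, 2009; with this constant, Bubeck & Cesa-Bianchi, 2012, Section 5.4). For every $K$ and $m$ there is a $K$-armed bandit algorithm with the following property. Against any adaptive adversary with rewards in $[0,1]$, the expected total reward of each fixed arm over $m$ rounds exceeds that of the algorithm by at most $2\sqrt{2Km}$. For rewards in $[-1,1]$, the bound is $\sqrt{32Km}$. Stage 3 uses this algorithm.

### A.2 SHARED LEMMAS

**Lemma A.1** (Margins Control Losses)**.** Under Assumption 5.1, for all $i$ and $j$,
$$G_{ij}\ge c_j-3c_i,\qquad \mu_i\le\kappa_i\le2c_i .$$

*Proof.* Fix a prompt. If $\ell_j\le\ell_i$, then $D_{ijn}J_{ijn}\ge-(\ell_i+\ell_j)\ge\ell_j-3\ell_i$. If $\ell_j>\ell_i$, then $J_{ijn}\ge0$ and $D_{ijn}\ge\ell_j-\ell_i$, so
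$$D_{ijn}J_{ijn}\ge(\ell_j-\ell_i)J_{ijn}\ge\ell_j-3\ell_i .$$
Averaging over prompts proves the first claim.

Since $D_{ij}\le c_i+c_j$, we get $M_{ji}=(D_{ij}-G_{ij})/2\le2c_i$. Hence $\mu_j\le2c_j\le2c_i+2D_{ij}$ for every $j$, which gives $\kappa_i\le2c_i$. □

**Lemma A.2** (Ruin)**.** A balance starts at $L>0$. Each time it moves, it falls by 1 with conditional probability at most $q$, and otherwise rises by $h>0$. If $\zeta\in(0,1)$ satisfies
$$q/\zeta+(1-q)\zeta^h\le1,\tag{3}$$
then the balance ever becomes nonpositive with probability at most $\zeta^L$.

*Proof.* The left side of (3) increases with $q$, so $\zeta^{\text{balance}}$ is a supermartingale. Apply Ville's inequality. □

**Lemma A.3** (Knockout)**.** KNOCKOUT$(L,h)$ uses at most $K(L+1)/(1-h)$ labels. If $x>0$, $q\in[\mu_i/x,1)$, and $\zeta$ satisfies (3), then $\Pr(D_{is}\ge x)\le\zeta^L$. For $(L,h)=(2,1/2)$, every model $i$ satisfies $\mathbb E D_{is}\le8.5\,\mu_i$.

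*Proof.* Every balance stays above $-1$, and each duel lowers the total by $1-h$. This bounds the number of labels.

While the active set has diameter at least $x$, each duel of $i$ is against some $j$ with $D_{ij}\ge x$. Model $i$ loses it with probability $M_{ji}/D_{ij}\le q$. If $D_{is}\ge x$, then $i$ is eliminated during this period, because $s$ is active throughout. Apply Lemma A.2 to the balance of $i$, stopped when the diameter falls below $x$.

Now let $(L,h)=(2,1/2)$. If $\mu_i=0$, take $q=0$ and $\zeta\to0$ to get $D_{is}=0$ almost surely. Otherwise, for $x\ge8\mu_i$, take $q=\mu_i/x$ and $\zeta=2q$. Then (3) holds because $1/2+\sqrt{2q}\le1$. Therefore
$$\mathbb ED_{is}\le8\mu_i+\int_{8\mu_i}^\infty(2\mu_i/x)^2\,dx=8.5\,\mu_i .\qquad\square$$

**Lemma A.4** (Scale)**.** Let $\nu=\max\{D_{sj}:M_{js}\ge D_{sj}/4\}$, where $j=s$ is allowed. Then
$$\nu\le4\mu_s,\qquad\Pr(R<\nu\mid s)\le\eta,\qquad\mathbb E[R\mid s]\le23\mu_s .$$

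*Proof.* The first claim is immediate. If $R<\nu$, then a fixed model attaining $\nu$ was ruined in Stage 2, although it loses each duel with probability at most $3/4$. The values $q=3/4$, $h=5$, $\zeta=6/7$ satisfy (3). So this event has probability at most $(6/7)^{L'}\le\eta$.

Fix $x>0$ and put $T'=4KL'$. Let $W$ count the rounds won by an opponent at distance at least $x$ from $s$. Each round contributes with conditional probability at most $\mu_s/x$, so
$$\mathbb E[W(W-1)\mid s]\le(T'\mu_s/x)^2 .$$
If $R\ge x$, then all $T'$ duels were played at distance at least $x$. Balances are nonnegative integers, so $KL'+5W-(T'-W)\ge0$. This gives $W\ge T'/8\ge2$, and hence $W(W-1)\ge T'^2/128$.

Markov's inequality yields $\Pr(R\ge x\mid s)\le\min\{1,128\mu_s^2/x^2\}$. The integral of this bound is $2\sqrt{128}\,\mu_s\le23\mu_s$. □

**Lemma A.5** (One Attempt)**.** Condition on $s$ and on a value $R>0$. Let $p$ be the law of the model proposed by attempt $k$. Under the hypothesis of Theorem 5.4,
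$$\sum_jp_j\theta_jG_{ij}\le4\eta_k\rho_i\qquad\text{for every } i.\tag{4}$$
If also $R\ge\nu$, the attempt accepts with probability at least $1/4$.

*Proof.* The rewards (1) lie in $[-1,1]$, because
$$\theta_i\theta_jD_{ij}\le2\theta_i\theta_j(\rho_i+\rho_j)=2R(\theta_i+\theta_j)\le4R .$$
We may regard $j_t$, and the outcomes of all $K$ possible duels against it, as drawn by an adaptive adversary before $I_t$. Given $j_t=j$, arm $i$ has mean reward $H_{ij}=\theta_i\theta_jG_{ij}/(4R)$.

The matrix $H$ is antisymmetric, and $I_t,j_t$ are conditionally independent with the same law. The algorithm's expected reward is therefore zero. The regret bound gives $\sum_jp_jH_{ij}\le\sqrt{32K/m}\le\eta_k$. Multiplying by $4R/\theta_i=4\rho_i$ proves (4).

Now suppose $R\ge\nu$. If $D_{sj}>R$, then $G_{sj}=D_{sj}-2M_{js}\ge D_{sj}/2$, so $\theta_jG_{sj}\ge R/2$. If $D_{sj}\le R$, then $\theta_j=1$ and $G_{sj}\ge-R$. In both cases
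$$\theta_jG_{sj}\ge R(1-3\theta_j)/2 .$$
Let $Z=\sum_jp_j\theta_j$ be the acceptance probability. Taking $i=s$ in (4) gives $(1-3Z)/2\le4\eta_k\le1/8$, so $Z\ge1/4$. □

**Lemma A.6** (Penalties)**.** Let the annotator be noiseless. Fix an active set and a prompt, and let $\ell_{\min}$ be the smallest active loss on that prompt. Put $\psi_i=\lim_{k\to\infty}\psi_{i,k}$, with $\psi_i=0$ on a skipped prompt. Then
$$\ell_i-\ell_{\min}\le\psi_i\le\ell_i+\ell_{\min},\qquad\sum_{k\ge k_0}u_k(|P_k|-1)\le8\sum_{i\text{ active}}\psi_i .$$

*Proof.* On a skipped prompt all active losses are equal and the sum on the left is empty. Consider any other prompt.

Every active response is within $u_k$ of a member of $P_k$, so $\ell_{b_k}\le\ell_{\min}+u_k$. Put $e_{i,k}=D_{ib_kn}-u_k$. The triangle inequality gives
$$\ell_i-\ell_{\min}-2u_k\le e_{i,k}\le\ell_i+\ell_{\min}.\tag{5}$$
By (2), $\psi_{i,k}$ is nondecreasing in $k$, and for $k\ge k_0$,
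$$\min\{e_{i,k},\,\psi_{i,k-1}+2u_k\}\le\psi_{i,k}\le\max\{e_{i,k},\,\psi_{i,k-1}\}.\tag{6}$$
The upper bound on $\psi_i$ follows by induction.

For the lower bound, we claim that $\psi_{i,k}\ge\ell_i-\ell_{\min}-2u_k$ for all $k\ge k_0-1$. At $k=k_0-1$ this follows from (5), since $e_{i,k}\le0=\psi_{i,k}$. The inductive step follows from (5), (6), and $u_{k-1}=2u_k$. Now let $k\to\infty$.

Finally, fix $k\ge k_0$. At most one member of $P_k$ lies within $u_k/2$ of $b_{k+2}$. Every other member $i$ has $e_{i,k+2}\ge u_k/4$, so (6) gives $\psi_i\ge u_k/4$. Thus
$$\sum_{k\ge k_0}u_k(|P_k|-1)\le\sum_i\ \sum_{k:\,u_k\le4\psi_i}u_k\le8\sum_i\psi_i .\qquad\square$$

### A.3 PROOF OF THEOREM 5.4

*Budget.* Stage 1 uses at most $6K$ labels. If $\eta>1/32$, the guarantee follows from $\mathbb EG_{is}\le\mathbb ED_{is}\le8.5\kappa_i$. So assume $\eta\le1/32$. The first two stages use at most $6K+4KL'\le K/\eta^2$ labels. Stage 3 uses at most
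$$\frac{33K}{\eta^2}\sum_{k\ge0}(25/36)^k=\frac{108K}{\eta^2}.$$
The total is at most $T$.

*Upper bound.* Let $k^*$ be the number of scheduled attempts, so that $(5/6)^{k^*}<32\eta$. Given $s$ and $R>0$, the attempts are independent. By (4) and $G_{is}\le\rho_i$,
$$\mathbb E[G_{i\hat\imath}\mid s,R]\le\rho_i\Big(4\sum_{k<k^*}\eta_k\Pr(\text{attempt }k\text{ is run}\mid s,R)+\Pr(\text{none accepts}\mid s,R)\Big).\tag{7}$$

Suppose first that $R\ge\nu$. If $R>0$, Lemma A.5 bounds (7) by
$$\rho_i\Big(4\eta\sum_{k\ge0}(9/10)^k+(3/4)^{k^*}\Big)\le72\eta\,(D_{is}+R).$$
If $R=\nu=0$, the output is $s$, and $G_{is}=2M_{is}-D_{is}\le0$ by the definition of $\nu$. So the same bound holds.

Suppose next that $R<\nu$. Since $\sum_{k<k^*}\eta_k\le6/32$, the right side of (7) is at most $2\rho_i\le2(D_{is}+4\mu_s)$. This last bound also holds when $R=0$.

Lemma A.4 now gives
$$\mathbb E[G_{i\hat\imath}\mid s]\le72\eta(D_{is}+23\mu_s)+2\eta(D_{is}+4\mu_s).$$
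By definition, $\mu_s\le\kappa_i+8D_{is}$. By Lemma A.3, $\mathbb ED_{is}\le8.5\kappa_i$. Hence $\mathbb EG_{i\hat\imath}=O(\eta\kappa_i)$.

*Lower bound.* Let $D_{ijn}=1$ for $i\ne j$, and put $\gamma=\sqrt{K/T}/8$. Under $\mathbb P_i$, model $i$ wins each of its comparisons with probability $1/2+\gamma$, and all other comparisons are fair. Under $\mathbb P_0$, all comparisons are fair.

Let $T_i$ count the queries involving $i$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le4\gamma^2\,\mathbb E_0T_i$, and $\sum_iT_i\le2T$. By Pinsker's and Jensen's inequalities,
$$\frac1K\sum_i\mathbb P_i(\hat\imath=i)\le\frac1K+2\gamma\sqrt{T/K}\le\frac34 .$$
So some $i$ has $\mathbb E_iG_{i\hat\imath}\ge2\gamma/4$. Under $\mathbb P_i$ we have $\kappa_i\le1/2$, and therefore $\mathbb E_iG_{i\hat\imath}\ge\gamma\kappa_i$. □

### A.4 PROOF OF THEOREM 5.1 AND COROLLARY 5.5

*Theorem 5.1.* Lemma A.1 gives $c_{\hat\imath}\le3c_o+G_{o\hat\imath}$ and $\kappa_o\le2c_o$. Apply Theorem 5.4 with $i=o$. For the first stage, Lemma A.3 gives $\mathbb Ec_s\le c_o+\mathbb ED_{os}\le c_o+8.5\cdot2c_o$. □

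*Corollary 5.5.* The cosine distance is half the squared Euclidean distance between normalized embeddings. So $\sqrt d$ is a pseudometric, and Theorem 5.4 applies.

Put $\lambda=(1+\sqrt2)/2$ and $B=3+2\sqrt2$, so that $B=1+4\lambda$ and $1/\lambda+1/B=1$. Fix a prompt. If $\ell_i<\ell_j$, then $J_{ijn}=1$, and Cauchy–Schwarz gives
$$\ell_j\le\big(\sqrt{D_{ijn}}+\sqrt{\ell_i}\big)^2\le\lambda D_{ijn}+B\ell_i .$$
If $\ell_j\le\ell_i$, then $D_{ijn}\le4\ell_i$, so $\lambda D_{ijn}J_{ijn}\ge-4\lambda\ell_i\ge\ell_j-B\ell_i$. Averaging gives $c_j\le Bc_i+\lambda G_{ij}$.

Only prompts with $\ell_j\le\ell_i$ contribute to $M_{ji}$, so $\mu_i\le4c_i$ for every $i$. Since $c_j\le2c_o+2D_{oj}$, we get $\kappa_o\le8c_o$. Apply Theorem 5.4 with $i=o$. □

### A.5 PROOF OF THEOREM 5.2

*Part (i), labels.* In a given round, let $U=\sum_n\sum_{k\ge k_0(n)}u_k$, where skipped prompts are omitted. Write $\psi_i(n)$ for the limit in Lemma A.6 on prompt $n$. Telescoping gives
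$$\mathbb E[X_i\mid\text{past}]=\frac1{2U}\sum_n\psi_i(n).\tag{8}$$
By Lemma A.6, the conditional expected number of labels in the round is at most
$$\frac8U\sum_n\sum_i\psi_i(n)=16\sum_i\mathbb E[X_i\mid\text{past}].$$
No penalty ever exceeds $\Lambda+1$. Summing over rounds therefore bounds the expected number of labels by $16K(\Lambda+1)$. Each round uses at least one label, so RACE stops almost surely.

*Part (i), correctness.* Fix $j$ with $c_j>(3+\varepsilon)c_o$. While $o$ and $j$ are both active, $\ell_{\min}\le\ell_o$ on every prompt. Lemma A.6 then gives
$$\sum_n\psi_o(n)\le2Nc_o,\qquad\sum_n\psi_j(n)\ge N(c_j-c_o).$$
By (8), $\mathbb E[X_j\mid\text{past}]\ge(1+\varepsilon/2)\,\mathbb E[X_o\mid\text{past}]$.

Put $\beta=\varepsilon/16$ and $\alpha=(1+\varepsilon/4)\beta$. Using $e^y\le1+y+y^2$ for $|y|\le1$, and $X_o,X_j\in[0,1]$, we have
$$e^{\alpha X_o-\beta X_j}\le1+(\alpha+\alpha^2)X_o-(\beta-\beta^2)X_j .$$
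Moreover,
$$\alpha+\alpha^2\le\beta(1+0.35\varepsilon)\le(\beta-\beta^2)(1+\varepsilon/2).$$
Hence $\exp(\alpha S_o-\beta S_j)$, stopped when $o$ or $j$ is removed, is a supermartingale started at 1.

Since $c_j>c_o$, we have $D_{oj}>0$. So if RACE returns $j$, some round begins with both models active and ends with $S_o\ge\Lambda$ and $S_j\le S_o$. The supermartingale is then at least $e^{(\alpha-\beta)\Lambda}=K/\delta$. Ville's inequality and a union bound over $j$ finish the proof.

*Part (ii).* Put $\xi=\varepsilon/12$, so that $h=1-2\xi$ and $L=\xi^{-1}\ln(1/\delta)$. Take $q=1/2-\xi$ and $\zeta=e^{-\xi}$. The left side of (3) is at most
$$(\tfrac12-\xi)(1+\xi+\xi^2)+(\tfrac12+\xi)\big(1-\xi(1-2\xi)+\tfrac12\xi^2\big)=1-\tfrac14\xi^2+\tfrac32\xi^3\le1 .$$
By Lemmas A.3 and A.1, with probability at least $1-\delta$,
$$D_{os}\le\frac{\mu_o}q\le\frac{4c_o}{1-2\xi}\le(4+\varepsilon)c_o .$$
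Then $c_s\le c_o+D_{os}\le(5+\varepsilon)c_o$. The number of labels is at most $K(L+1)/(2\xi)$. □

### A.6 PROOF OF THEOREM 5.3

*Part (i).* Take two models and two prompts, and let model $n$ match the reference on prompt $n$. The two responses are at distance 1 on one prompt and at distance $\xi$ on the other. Exchanging these distances leaves $J$ unchanged. In one of the two instances, the algorithm picks the worse model with probability at least $1/2$. Its expected factor is then at least $1/(2\xi)$. Let $\xi\to0$.

The other parts use one family of instances. There are $K$ groups of $m$ prompts. In group $i$, model $i$ answers 1 and all other models answer 0. Choose a model $o$ and a set $F$ of $fm$ prompts in group $o$. The reference is 1 on $F$, $1/2$ on the rest of group $o$, and 0 elsewhere.

The annotator prefers the answer 1 on $F$ and the answer 0 on every other prompt. Equal answers tie. This annotator is noiseless, and
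$$c_o=\frac{1-f}{2K},\qquad c_j=\frac{3+f}{2K}\quad(j\ne o).$$
The tensor $D$ does not depend on $(o,F)$. When $F=\varnothing$, the verdicts do not depend on $o$ either, and we call them the null verdicts.

*Part (ii).* Take $F=\varnothing$, and let $o$ be a model that is returned with probability at most $1/K$. The expected factor is at least $1/K+3(1-1/K)$.

*Part (iii).* Under the null verdicts, at least two groups are never queried. So for some $o$, with positive probability, group $o$ is not queried and $\hat\imath\ne o$. The same runs occur when $F$ is all of group $o$. On that instance they give $c_{\hat\imath}>0=\mathrm{OPT}$.

*Part (iv).* Take a rational $f\in[\varepsilon/4,\varepsilon/2]$, so that only $o$ is within the factor $3+\varepsilon$. Suppose the expected number of labels is at most $Q$ on every instance, and put $t=4Q/K$.

Under the null verdicts, let $Q_o$ count the queries in group $o$. By Markov's inequality, $\Pr(Q_o>t)$ averages at most $1/4$ over $o$. Also, $\Pr(\hat\imath=o)$ averages $1/K\le1/2$. So some $o$ has $\Pr(\hat\imath\ne o,\ Q_o\le t)\ge1/4$.

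Choose $F$ uniformly at random within group $o$. As $m\to\infty$, it avoids any given set of at most $t$ prompts with limiting probability at least $(1-f)^t\ge e^{-\varepsilon t}$. When it avoids the queried prompts, the run is unchanged. Hence $\delta\ge e^{-\varepsilon t}/4$, which is the stated bound. □

## B THE POOLED BRADLEY-TERRY WINNER

The full-pool winner of Anonymous (2027) is the model with the highest score $u_i$ at the maximizer of $\sum_{i<j}\sum_n\log\sigma(J_{ijn}(u_i-u_j))$, where $\sigma$ is the logistic function. We show that this fit cannot replace our selection rules, with or without dissimilarity weights.

**Proposition B.1.** For every $K\ge3$, there is a task with binary answers, the 0–1 distance, and a noiseless annotator on which the full-pool winner has loss $(K-2)\,\mathrm{OPT}$, with $\mathrm{OPT}>0$. The same holds when each term of the objective is weighted by $D_{ijn}$.

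*Proof.* Put $k=K-2$ and $N=1+k+k^2$. Model $o$ errs only on the first prompt. Model $v$ errs only on the next $k$ prompts. The other $k$ models err on every prompt except the first.

Equal answers tie, and ties add a constant to the objective. Every other comparison has $D_{ijn}=1$, so the weighted and unweighted fits coincide.

The directed graph of wins is strongly connected, so the maximizer exists and is unique up to a shift (Ford, 1957). Write $x_i=e^{u_i}$. By symmetry, we may give the $k$ identical models the common strength 1. Let
$$E=k-(k+1)\frac{x_o}{x_o+x_v}$$
be the number of wins of $o$ over $v$ minus its fitted value. The likelihood equations for $v$ and $o$ are
$$\frac{k^3}{1+x_v}=E,\qquad\frac{kN}{1+x_o}=k-E .$$
Thus $0<E<k$, and $1+x_o>N\ge3$.

Suppose $x_o\ge x_v$. The definition of $E$ gives $E\le(k-1)/2$. The likelihood equations give $(k-E)/E\le N/k^2$, so
$$E\ge\frac{k^3}{2k^2+k+1}>\frac{k-1}2,$$
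a contradiction. Hence $x_v>x_o>1$, and $v$ is the unique winner. Its loss is $k\,c_o$. □
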